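# Near-Optimal Algorithms for Learning Markov Chain Choice Models from Small Assortments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observed choices are needed to learn a Markov chain choice model on $n$ products when each experiment offers at most $K$ of them. The goal is to predict the choice probabilities of all $2^n$ assortments within $\ell_1$ error $\varepsilon$. Gupta and Hsu (2017) showed that small assortments identify the model, and asked how assortment size trades off against sample complexity. We determine this trade-off up to logarithmic factors, for $\varepsilon=O(n^{-1/2})$, in two settings. (i) If customers leave with constant probability at each substitution, the sample complexity is $\widetilde\Theta(n^4/(K^2\varepsilon^2))$ for every $2\le K\le n$, with or without adaptivity. (ii) For arbitrary chains and non-adaptive experiments, it is $\widetilde\Theta(n^6/\varepsilon^2)$ for every $K\ge3$ and infinite for $K=2$. The upper bound in (ii) uses a polynomial-time algorithm and involves no condition number. Our estimators follow the idea of Li, Zhao and Zhou (2024) of using a whole one-hot outcome and controlling its dependent coordinates jointly. We combine it with new stability inequalities that transfer accuracy from small assortments to all assortments.

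## 1 INTRODUCTION

A choice model predicts which product a customer buys from an offered assortment. In the Markov chain choice model (Blanchet et al., 2016), the customer walks randomly over the products and buys the first one that is on offer. The model contains the multinomial logit and has about $n^2$ parameters. These are hard to estimate, because the seller sees the purchase and never the walk.

Blanchet et al. (2016) identify the parameters from the exact choice probabilities of assortments of sizes $n-1$ and $n$. Gupta and Hsu (2017) show that any sizes $r$ and $r+1$ with $r\ge2$ also suffice. They observe that small sizes need more distinct assortments, while large assortments may be harder to estimate, and they leave the resulting trade-off in sample complexity open (their Section 5). Identification does not resolve this question, since the identifying equations divide by probabilities that can be arbitrarily small.

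In this work, we answer the question for the error in predicted choice probabilities. Table 1 summarizes the results. To our knowledge, they are the first matching upper and lower bounds for this estimation problem. We do not determine the rate for adaptive experiments on arbitrary chains, where our bounds leave a gap.

**Table 1.** Samples needed for error $\varepsilon$ on all assortments, using experiments of size at most $K$. The lower bounds hold for $\varepsilon=O(n^{-1/2})$.

| | Reference | Chains | Experiments | Samples |
|---|---|---|---|---|
| Identification | Gupta and Hsu (2017) | Irreducible | Sizes $r$, $r+1$ | Exact probabilities |
| Upper bound | Theorem 1 | Impatient | Fixed, $K\ge2$ | $\widetilde O(n^4/(K^2\varepsilon^2))$ |
| | Theorem 2 | Arbitrary | Fixed, $K=3$ | $O(n^6\log n/\varepsilon^2)$ |
| Lower bound | Theorem 3(a) | Impatient | Adaptive | $\Omega(n^4/(K^2\varepsilon^2))$ |
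| | Theorem 3(b) | Arbitrary | Fixed, any $K$ | $\Omega(n^6/\varepsilon^2)$ |
| | Theorem 3(c) | Arbitrary | Adaptive | $\Omega(n^5/(K^3\varepsilon^2))$ |

Our starting point comes from reinforcement learning. To estimate a linear mixture transition kernel, Zhao et al. (2023) keep one coordinate of the one-hot vector of the next state. Li, Zhao and Zhou (2024) keep every coordinate, and handle their dependence by treating the vector as a single noise term. A purchase is also a one-hot vector. Here keeping all of it is necessary for the optimal rate: a learner that records only one coordinate loses a factor of $K$ (Remark 1).

The new difficulty is that choice probabilities are nonlinear in the parameters, and most assortments are too large to be offered. For impatient customers, we regress the purchase vector on the assortment anyway. We prove that the slope of this misspecified regression determines every choice probability stably. For arbitrary chains, we characterize each choice vector by linear equations that can be estimated from triples. A bound from electrical network theory shows that these equations are well conditioned for every chain.

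**Organization.** Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the algorithms, Section 5 their guarantees, and Section 6 the remaining questions. Full proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_S$ for the indicator vector of $S$. For a matrix $X$, let $\|X\|_\square=\max_{a,b\in[-1,1]^n}a^\top Xb$; the maximum is attained at sign vectors. The letters $C$ and $c$ denote large and small absolute constants. The notation $\widetilde O$ hides logarithmic factors and polynomial dependence on the constant $1/\alpha$ of Definition 1.

## 2 RELATED WORK

**Markov chain choice models.** Désir et al. (2020) study constrained assortment optimization with known parameters. Şimşek and Topaloglu (2018) fit the model by expectation-maximization. Li, Luo, Huang and Shi (2025) estimate the parameters from linear systems within an explore-then-commit algorithm, with the aim of maximizing revenue. The closest work is Gupta and Hsu (2017). Our estimator (4) below is a regularized version of the ratio in their Lemma 1.

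**Learning from small assortments.** Chierichetti et al. (2024) show that approximating a general random utility model on all assortments takes assortments of size about $\sqrt n$. They relate different sizes through polynomial approximation, which also appears in our Lemma 3. For Markov chain models, we show that size three suffices with polynomially many samples.

**Estimation with one-hot noise.** Périvier and Goyal (2022) prove a self-normalized inequality for one-hot noise in logit models, which Li, Zhao and Zhou (2024) adapt to vector least squares. We use the variance calculation behind that inequality. Since our samples are independent, we combine it with Bernstein's inequality and a union bound over sign patterns, in place of an ellipsoid. Our projection step is minimum-distance estimation in the style of Yatracos (1985).

## 3 PROBLEM SETUP

**Choice model.** The states are the products $[n]$ and an absorbing no-purchase state $0$. A model $\theta=(\lambda,\rho)$ consists of an initial distribution and a transition matrix on these states. When $S\subseteq[n]$ is offered, the customer buys the first product of $S$ that the walk visits, and buys nothing if there is none.

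Let $\pi(j,S)$ be the probability of buying $j$, and let $\pi(S)=(\pi(j,S))_{j\in[n]}$. We encode an outcome by the one-hot vector $\delta\in\{0,1\}^n$ of the purchase, with $\delta=0$ for no purchase, so that $\mathbb E\delta=\pi(S)$. Note that
$$\pi(i,S)\le\pi(i,Q)\qquad\text{whenever } i\in Q\subseteq S. \tag{1}$$

**Definition 1 (Impatient customers).** For $\alpha\in(0,1/2]$, a model is *$\alpha$-impatient* if $\rho_{i0}\ge\alpha$ for every product $i$.

**Learning protocol.** The learner offers $N$ assortments, each of size at most $K$, and sees one fresh outcome for each. The design is *fixed* if the assortments, possibly random, do not depend on the outcomes. Otherwise it is *adaptive*. The learner returns a predictor $\hat\pi$, whose error is
$$\max_{S\subseteq[n]}\|\hat\pi(S)-\pi(S)\|_1 .$$
We write $D(\theta,\theta')$ for the same distance between two models.

This error also controls the parameters. Without self-loops, $\lambda_j=\pi(j,[n])$ and $\lambda_i\rho_{ij}=\pi(j,[n]\setminus\{i\})-\pi(j,[n])$ for $j\ne i$. The unweighted rows of $\rho$ cannot be estimated uniformly over models, since a product may almost never be visited.

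**Linear tests.** A *test* is a pair $e=(j,a)$ with $j\in[n]$ and $a\in\{0,\dots,n\}\setminus\{j\}$. Let $B_e=\{j,a\}\setminus\{0\}$ and $u_e=\pi(j,B_e)$. For $i\in[n]$, let $f_e(i)$ be the probability that a customer starting at $i$ buys $j$ when offered $B_e$. The values of $f_e$ on $B_e$ are known: $1$ at $j$ and $0$ elsewhere. The strong Markov property at the first visit to $Q$ gives
$$\langle f_e,\pi(Q)\rangle=u_e\qquad\text{for every }Q\supseteq B_e. \tag{2}$$

For tests with $a=0$ we write $u_j=\pi(j,\{j\})$ and $h_{ij}=f_{(j,0)}(i)$. Define the matrix $W$ by $W_{jj}=0$ and
$$W_{ij}=u_j-\pi(j,\{i,j\})=\pi(i,\{i,j\})\,h_{ij}\qquad(i\neq j). \tag{3}$$
This is the probability that the walk visits both $i$ and $j$, and visits $i$ first.

## 4 THE PROPOSED ALGORITHMS

Both algorithms form linear statistics of the one-hot outcomes and then fit predictions to them. We first state the concentration bound that they share.

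### 4.1 Concentration for One-Hot Outcomes

**Lemma 1.** *Let $(Q_t,x_t,\delta_t)$, $t\in[N]$, be independent triples. Suppose that $\|x_t\|_\infty\le b$ and that, given $(Q_t,x_t)$, the vector $\delta_t$ is an outcome for $Q_t$. Let*
$$v\ge\sum_t\mathbb E\sum_j\pi(j,Q_t)x_{t,j}^2 .$$
*For any $z>0$, with probability at least $1-2e^{-z}$, the sum $\sum_t\langle x_t,\delta_t\rangle$ is within $\sqrt{2vz}+bz$ of its mean.*

*Proof.* At most one coordinate of $\delta_t$ is nonzero, so $\langle x_t,\delta_t\rangle^2=\sum_jx_{t,j}^2\delta_{t,j}$ and $|\langle x_t,\delta_t\rangle|\le b$. Apply Bernstein's inequality (F1). ∎

### 4.2 Estimator for Impatient Customers

Let $S$ contain each product independently with probability $p$. The population slope of the least squares regression of $\delta$ on $\mathbf 1_S$, and its empirical version, are
$$J(\theta)=\frac{\mathbb E[(\mathbf 1_S-p\mathbf 1)\pi(S)^\top]}{p(1-p)},\qquad \hat J=\sum_{t=1}^N\frac{(\mathbf 1_{S_t}-p\mathbf 1)\delta_t^\top}{Np(1-p)} .$$
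For accuracy $\varepsilon$ and failure probability $\zeta$, set
$$L=\Big\lceil\frac1\alpha\log\frac{Cn^3}{\alpha^2\varepsilon}\Big\rceil,\qquad p=\min\Big\{\frac K{6n},\frac{c\alpha^2}{L^7}\Big\},\qquad z=3n+\log\frac4\zeta,$$
$$N=\Big\lceil\frac{CL^2(n+1/p)z}{\alpha^5p^2\varepsilon^2}\Big\rceil .$$

**Algorithm 1 (Projected vector least squares).**

1. If $K\ge\log_2(2N/\zeta)$, draw $S_1,\dots,S_N$ as above and offer them, replacing any set larger than $K$ by the empty set. Choose an $\alpha$-impatient $\hat\theta$ minimizing $\|J(\hat\theta)-\hat J\|_\square$.
2. Otherwise, let $M=\lceil CL^2nz/(\alpha^5\varepsilon^2)\rceil$. Offer each pair $M$ times and each singleton $nM$ times. Form $\hat u$ and $\hat W$ from the empirical frequencies, using the first equality in (3). Choose an $\alpha$-impatient $\hat\theta$ minimizing $\|u(\hat\theta)-\hat u\|_1+\|W(\hat\theta)-\hat W\|_\square$.
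3. Return the choice probabilities of $\hat\theta$.

The minimizers exist by compactness and continuity. We do not claim that they can be computed efficiently.

### 4.3 Estimator for Arbitrary Chains

For a target assortment $S$, let $\mathcal E(S)=\{e:B_e\subseteq S\}$. For a vector $g$ indexed by tests, let $\|g\|_S$ be the sum of the $3n$ largest values $|g_e|$ with $e\in\mathcal E(S)$, or of all of them if there are fewer. By (2), the residuals $g_e(x)=\langle f_e,x\rangle-u_e$ vanish on $\mathcal E(S)$ at $x=\pi(S)$. The algorithm minimizes their estimates.

Set $\iota=\log(8n/\zeta)$, $M=\lceil Cn^3\iota/\varepsilon^2\rceil$ and $\tau=64n\iota/M$.

**Algorithm 2 (Prediction from triples).**

1. Offer each triple $M$ times, and each pair and singleton $nM$ times. Let $\bar\pi(Q)$ be the average outcome vector for $Q$.
2. For each test $e=(j,a)$, set $\hat u_e=\bar\pi(j,B_e)$, and set $\hat f_e=f_e$ on $B_e$. For $i\notin B_e$, let $Q_{e,i}=B_e\cup\{i\}$ and
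$$\hat y_{e,i}=\bar\pi(i,Q_{e,i})+\tau,\qquad \hat f_e(i)=\frac{\hat u_e-\bar\pi(j,Q_{e,i})}{\hat y_{e,i}} . \tag{4}$$
Write $\hat g_e(x)=\langle\hat f_e,x\rangle-\hat u_e$.
3. Given $S$, return a minimizer $\hat\pi(S)$ of $\|\hat g(x)\|_S$ over $x\in[0,1]^n$ supported on $S$, subject to $x_i\le2\hat y_{e,i}$ for all $e\in\mathcal E(S)$ and $i\in S\setminus B_e$.

Step 3 is a linear program of polynomial size.

## 5 SAMPLE COMPLEXITY GUARANTEE

We state the upper and lower bounds, then the stability lemmas, and then sketch the proofs.

### 5.1 Upper and Lower Bounds

**Theorem 1.** *Let $2\le K\le n$ and $\varepsilon,\zeta\in(0,1)$. Algorithm 1 uses a fixed design with at most*
$$\frac{n^4}{K^2\varepsilon^2}\cdot\mathrm{poly}\Big(\frac1\alpha,\log\frac n{\varepsilon\zeta}\Big)$$
*samples. On every $\alpha$-impatient model, its error is at most $\varepsilon$ with probability at least $1-\zeta$.*

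**Theorem 2.** *Let $n\ge3$ and $\varepsilon,\zeta\in(0,1)$. Algorithm 2 uses a fixed design with $O(n^6\log(n/\zeta)/\varepsilon^2)$ samples, all from assortments of size at most three. On every model, its error is at most $\varepsilon$ with probability at least $1-\zeta$.*

**Theorem 3.** *Let $n\ge8$ and $0<\varepsilon\le1/(320\sqrt n)$. Suppose a learner uses $N$ assortments of size at most $K$, and has error at most $\varepsilon$ with probability at least $2/3$ on every model of a class.*

*(a) If the class is the $\alpha$-impatient models, then $N\ge cn^4/(K^2\varepsilon^2)$, even for adaptive designs.*

*(b) If the class is all models and the design is fixed, then $N\ge cn^6/\varepsilon^2$, even for $K=n$.*

*(c) If the class is all models, then $K\ge3$ and $N\ge cn^5/(K^3\varepsilon^2)$, even for adaptive designs.*

**Remark 1.** For impatient customers, the sample complexity falls as $K^{-2}$. One factor of $K$ comes from varying $K$ products at once, and the other from reading $K$ outcome coordinates at once. A learner that names one product in each round, and records only whether it was bought, needs $\Omega(n^4/(K\varepsilon^2))$ samples (Appendix E.2). ◁

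**Remark 2.** For arbitrary chains and fixed designs, assortments larger than three save at most a logarithmic factor. Theorem 3 remains true under the assumptions of Gupta and Hsu (2017), namely irreducibility on the products and no self-loops (Appendix E.1). ◁

### 5.2 Stability of Choice Probabilities

In the next two lemmas, $\theta$ and $\theta'$ are $\alpha$-impatient, $L\ge1$ is an integer, and $\omega=e^{-\alpha L}$. The symbol $\Delta$ denotes a quantity under $\theta$ minus the same quantity under $\theta'$.

**Lemma 2 (Pairs).** *With $\eta=\|\Delta u\|_1+\|\Delta W\|_\square$,*
$$D(\theta,\theta')\le\frac C{\alpha^2}\,(L\eta+n^2\omega).$$

**Lemma 3 (Regression slope).** *If $0<p\le c\alpha^2/L^7$, then*
$$D(\theta,\theta')\le\frac C{\alpha^2}\Big(\frac Lp\|\Delta J\|_\square+n^3\omega\Big).$$

The last lemma makes no assumption on the chain.

**Lemma 4 (Tests).** *For every model, every $S$, and every $x\in\mathbb R^n$ supported on $S$,*
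$$\|x-\pi(S)\|_1\le\|g(x)\|_S .$$

### 5.3 Proof Sketches

For Theorem 1, Lemma 1 gives $\|\hat J-J\|_\square=\widetilde O(n/\sqrt N)$. Lemma 3 multiplies this error by $\widetilde O(1/p)=\widetilde O(n/K)$.

For Theorem 2, Lemma 4 shows that only $3n$ tests matter at a time. Their errors involve $O(n^2)$ independently sampled assortments. A union bound over $\exp(O(n\log n))$ patterns gives error $\widetilde O(\sqrt{n^3/M})$.

For Theorem 3, we hide $\Theta(n^2)$ signs in the transition matrix, each visible only when two particular groups of products are both represented in the assortment. Without impatience, a sign can be made to require three products. A long initial path then blocks almost every large assortment chosen in advance.

## 6 CONCLUSION

We determined, up to logarithmic factors, how assortment size affects the sample complexity of learning Markov chain choice models. The rate is $n^4/(K^2\varepsilon^2)$ for impatient customers. For arbitrary chains under fixed designs, it is $n^6/\varepsilon^2$ at every size $K\ge3$.

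Three questions remain. The first is the adaptive rate for arbitrary chains, which for $K=3$ lies between $n^5/\varepsilon^2$ and $n^6\log n/\varepsilon^2$. The second is the optimal rate when $\varepsilon\gg n^{-1/2}$. The third is whether the guarantee of Theorem 1 can be achieved in polynomial time.

## References

- J. Blanchet, G. Gallego, and V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 64(4), 2016.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.
- A. Désir, V. Goyal, D. Segev, and C. Ye. Constrained assortment optimization under the Markov chain-based choice model. *Management Science*, 66(2), 2020.
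- A. Gupta and D. Hsu. Parameter identification in Markov chain choice models. arXiv:1706.00729, 2017.
- L.-F. Li, P. Zhao, and Z.-H. Zhou. Improved algorithm for adversarial linear mixture MDPs with bandit feedback and unknown transition. *AISTATS*, 2024.
- S. Li, Q. Luo, Z. Huang, and C. Shi. Online learning for constrained assortment optimization under Markov chain choice model. *Operations Research*, 73(1), 2025.
- R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- N. Périvier and V. Goyal. Dynamic pricing and assortment under a contextual MNL demand. *NeurIPS*, 2022.
- A. S. Şimşek and H. Topaloglu. An expectation-maximization algorithm to estimate the parameters of the Markov chain choice model. *Operations Research*, 66(3), 2018.
- S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.
- P. Tetali. An extension of Foster's network theorem. *Combinatorics, Probability and Computing*, 3, 1994.
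- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2), 1985.
- C. Zhao, R. Yang, B. Wang, and S. Li. Learning adversarial linear mixture Markov decision processes with bandit feedback and unknown transition. *ICLR*, 2023.

## A Proofs of Lemmas 2 and 3

In an $\alpha$-impatient model, from any start, the walk spends at most $1/\alpha$ steps at products in expectation. It spends more than $L$ steps there with probability at most $\omega$. In particular,
$$\sum_ju_j\le1/\alpha,\qquad\sum_jh_{ij}\le1/\alpha. \tag{5}$$

We also use the following inequality, valid for every square matrix:
$$\sum_i\max_j|X_{ij}|\le\|X\|_\square . \tag{6}$$
To prove it, let $j(i)$ attain the maximum in row $i$. Take a uniformly random sign vector $b$ and set $a_i=\mathrm{sign}(X_{i,j(i)})\,b_{j(i)}$. Then $\mathbb E\,a^\top Xb$ equals the left side.

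### A.1 Proof of Lemma 2

Fix $S$. Write $x=\pi(S)$ and $d_{ij}=h_{ij}-h'_{ij}$, so that $d_{jj}=0$.

**Reduction to residuals.** For $j\in S$, apply (2) in both models to get
$$r_j:=\sum_{i\in S}\big(x_i-\pi'(i,S)\big)h'_{ij}=\Delta u_j-\sum_{i\in S}x_id_{ij}. \tag{7}$$
Let $P$ be the substochastic matrix of successive visits to $S$ under $\theta'$. The matrix $G=(I-P)^{-1}$ counts expected visits, so $G_{ij}=h'_{ij}G_{jj}$ and $G_{jj}\le1/\alpha$. Hence $(h'_{ij})_{i,j\in S}$ has inverse $\mathrm{diag}(G_{jj})(I-P)$, whose rows have $\ell_1$ norm at most $2/\alpha$. Therefore
$$\|x-\pi'(S)\|_1\le\frac2\alpha\|r\|_1. \tag{8}$$

**The weighted error matrix.** Let $X_{ij}=\pi(i,\{i,j\})d_{ij}$ for $i\ne j$, and let $X_{ii}=0$. By (3), $\pi(i,\{i,j\})=u_i-W_{ji}$ and
$$X_{ij}=\Delta W_{ij}-h'_{ij}(\Delta u_i-\Delta W_{ji})\qquad(i\ne j).$$
Using (5), and (6) for $\Delta W^\top$, we obtain
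$$\|X\|_\square\le\|\Delta W\|_\square+\frac1\alpha\sum_i\Big(|\Delta u_i|+\max_j|\Delta W_{ji}|\Big)\le\frac{2\eta}\alpha .$$

**Bounding the residuals.** Call $i\in S$ *common* if $u_i\ge n\omega$. The sum $\sum_jW_{ji}$ is the expected number of products visited before $i$, counted on the event that $i$ is visited. For common $i$, it is thus at most $Lu_i+n\omega\le(L+1)u_i$.

For common $i$ and $j\in S\setminus\{i\}$, the identity $u_i=\pi(i,\{i,j\})+W_{ji}$ gives
$$x_id_{ij}=\frac{x_i}{u_i}X_{ij}+\frac{W_{ji}}{u_i}\,x_id_{ij}.$$
By (1), $x_i/u_i\le1$ and $|x_id_{ij}|\le|X_{ij}|$. Together with (6), this yields
$$\sum_{j\in S}\Big|\sum_{i\text{ common}}x_id_{ij}\Big|\le\|X\|_\square+(L+1)\sum_i\max_j|X_{ij}|\le(L+2)\|X\|_\square .$$
The other rows have $x_i\le n\omega$, so by (5) they contribute at most $2n^2\omega/\alpha$. Substituting into (7) and (8) proves the lemma. ∎

### A.2 Proof of Lemma 3

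Write $D=D(\theta,\theta')$. For $x\in[0,1]^n$, let $\Pi(x)=\mathbb E\pi(S)$, where $S$ contains each $i$ independently with probability $x_i$. This function is multilinear, and $J_{ij}=\partial_i\Pi_j(p\mathbf 1)$.

At the origin, $\partial_i\Pi_j=u_j\mathbb I\{i=j\}$. For $l\ne i$, we have $\partial_i\partial_l\Pi(0)=\pi(\{i,l\})-\pi(\{i\})-\pi(\{l\})$. Taylor expansion in $p$ therefore gives
$$\Delta J=\mathrm{diag}(\Delta u)-p\,\Delta W-p\,\mathrm{diag}(\Delta W^\top\mathbf 1)+R, \tag{9}$$
where $R$ is the second-order remainder.

**Bounding the remainder.** Fix $b\in[-1,1]^n$ and let $F=\langle b,\Delta\Pi\rangle$. Then $|F|\le D$ on the cube. A walk whose distinct products, in order of first visit, are $i_1,\dots,i_k$ contributes
$$\sum_{s\le k}b_{i_s}x_{i_s}\prod_{t<s}(1-x_{i_t})$$
to $\langle b,\Pi(x)\rangle$. This expression is multilinear, has degree at most $k$, and is bounded by $1$ on the cube. Splitting the walks according to whether $k\le L$, we get $F=F_1+F_2$. Here $\deg F_1\le L$, the function $F_2$ is multilinear, $|F_2|\le2\omega$ and $|F_1|\le D+2\omega$.

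Fix $a\in[0,1]^n$, and evaluate these functions at $sa+t\mathbf 1$ for $(s,t)\in[0,1/2]^2$. Three applications of Markov's inequality (F2) give
$$|\partial_s\partial_t^2F_1|\le64L^6(D+2\omega).$$
Each third-order coordinate derivative of $F_2$ is zero or a signed sum of eight of its values, so $|\partial_s\partial_t^2F_2|\le16n^3\omega$. Taylor's theorem bounds $|a^\top Rb|$ by $p^2/2$ times the sum of these two bounds. Splitting a general $a\in[-1,1]^n$ into positive and negative parts gives
$$\|R\|_\square\le p^2\big(64L^6(D+2\omega)+16n^3\omega\big). \tag{10}$$

**Absorbing the remainder.** Let $E=\|\Delta J\|_\square+\|R\|_\square$. By (6), the diagonal of $\Delta J-R$ has $\ell_1$ norm at most $E$. By (9), its off-diagonal part is $-p\Delta W$, so $p\|\Delta W\|_\square\le2E$. The diagonal of (9) then gives
$$\|\Delta u\|_1\le E+p\|\Delta W\|_\square\le3E .$$
Thus $\eta\le5E/p$. Lemma 2 and (10) now imply
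$$D\le\frac C{\alpha^2}\Big(\frac Lp\|\Delta J\|_\square+pL^7D+pL^7n^3\omega+n^2\omega\Big).$$
When $p\le c\alpha^2/L^7$, the coefficient of $D$ on the right is at most $1/2$. Rearranging proves the lemma. ∎

## B Proof of Theorem 1

The choice of $L$ makes the terms involving $\omega$ in Lemmas 2 and 3 at most $\varepsilon/2$.

**Case 1: $K\ge\log_2(2N/\zeta)$.** Since $K\ge6np$, the Chernoff bound gives $\Pr(|S_t|>K)\le2^{-K}$. With probability at least $1-\zeta/2$, no set is replaced. It therefore suffices to analyze the experiment without replacements, with failure probability $\zeta/2$.

For sign vectors $a,b$, we have $a^\top\hat Jb=\sum_t\langle x_t,\delta_t\rangle$, where
$$x_t=\frac{a^\top(\mathbf 1_{S_t}-p\mathbf 1)}{Np(1-p)}\,b,\qquad\|x_t\|_\infty\le\frac{2n}{Np}.$$
Since $\pi(j,S)\le u_j\mathbb I\{j\in S\}$, inequality (5) gives
$$\mathbb E\Big[\big(a^\top(\mathbf 1_S-p\mathbf 1)\big)^2\sum_j\pi(j,S)\Big]\le\sum_ju_j\,p(1+np)\le\frac{p(1+np)}\alpha .$$
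Lemma 1 thus applies with $v=4(n+1/p)/(\alpha N)$. Take a union bound over the $4^n$ choices of $(a,b)$. With probability at least $1-\zeta/2$,
$$\|\hat J-J(\theta)\|_\square\le\sqrt{\frac{8(n+1/p)z}{\alpha N}}+\frac{2nz}{Np}\le\frac{c\alpha^2p\varepsilon}L .$$
By the choice of $\hat\theta$, the distance $\|J(\hat\theta)-J(\theta)\|_\square$ is at most twice this. Lemma 3 gives $D(\theta,\hat\theta)\le\varepsilon$. Finally, $1/p=\widetilde O(n/K)$, so $N=\widetilde O(n^4/(K^2\varepsilon^2))$.

**Case 2: $K<\log_2(2N/\zeta)$.** The quantity $\|\hat u-u\|_1+\|\hat W-W\|_\square$ is the maximum of
$$s^\top(\hat u-u)+a^\top(\hat W-W)b$$
over $8^n$ choices of sign vectors $s,a,b$. In each such expression, a singleton frequency has coefficient at most $n$ in absolute value, and a pair frequency has coefficient at most $1$. Lemma 1 applies with range bound $1/M$ and
$$v=\frac{2n}{\alpha M}\ \ge\ \sum_j\frac{n^2u_j}{nM}+\sum_{i<j}\frac{u_i+u_j}M .$$
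With probability at least $1-\zeta$, the maximum is at most $\sqrt{4nz/(\alpha M)}+z/M\le c\alpha^2\varepsilon/L$. The choice of $\hat\theta$ and Lemma 2 give $D(\theta,\hat\theta)\le\varepsilon$.

This case uses at most $2n^2M=\widetilde O(n^4/\varepsilon^2)$ samples. That is the claimed bound, because $K=\widetilde O(1)$ here. ∎

## C Proof of Lemma 4

### C.1 Main Proof

We use a last-exit decomposition. For distinct $j,a\in S$, let $c_{ja}$ be the probability that the walk started at $j$ reaches $a$, and that the last state of $S$ it visits before first reaching $a$ is $j$. We claim that for all $i,a\in S$,
$$\mathbb I\{i=a\}=f_{(a,0)}(i)-\sum_{j\in S\setminus\{a\}}c_{ja}f_{(j,a)}(i). \tag{11}$$

For $i=a$, both sides equal $1$. For $i\ne a$, split the event of reaching $a$ according to the last state $j\in S$ visited earlier. The part with a given $j$ requires reaching $j$ before $a$. By the strong Markov property at the first visit to $j$, it has probability $f_{(j,a)}(i)c_{ja}$. This proves (11).

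Take the inner product of (11) with $x-\pi(S)$ and use (2):
$$x_a-\pi(a,S)=g_{(a,0)}(x)-\sum_{j\in S\setminus\{a\}}c_{ja}\,g_{(j,a)}(x).$$
Summing over $a$, we see that $\|x-\pi(S)\|_1$ is at most a weighted sum of the values $|g_e(x)|$, $e\in\mathcal E(S)$, with every weight in $[0,1]$. We show below that
$$\sum_{j\neq a}c_{ja}\le2|S|. \tag{12}$$
The total weight is then at most $3n$, so the weighted sum is at most $\|g(x)\|_S$. ∎

### C.2 Proof of Inequality (12)

This is a non-reversible form of Foster's theorem, closely related to the results of Tetali (1994). We include a proof.

Consider the chain of successive visits to $S$, sent to $0$ when there is no further visit. Mix its transition matrix with weight $\nu>0$ of the uniform distribution on $S\cup\{0\}$, obtaining a positive matrix $P$. Let $c^\nu_{ja}$ be the probability that this new chain, started at $j$, first enters $a$ by a step from $j$. A path of length $k$ keeps at least a fraction $(1-\nu)^k$ of its original probability, so $\liminf_{\nu\to0}c^\nu_{ja}\ge c_{ja}$. It suffices to prove (12) for $c^\nu$.

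Let $\mu$ be the stationary distribution of $P$, and let $F_{ik}=\mu_iP_{ik}$. Let $R_{ja}$ be the effective resistance in the network with conductances $w_{ik}=(F_{ik}+F_{ki})/2$.

Fix $j\ne a$, and let $\varphi(i)$ be the probability of hitting $j$ before $a$ from $i$. Then $q=1-(P\varphi)(j)$ is the probability of reaching $a$ from $j$ before returning to $j$. Starting at $j$, the expected number of visits to $j$ before hitting $a$ is $1/q$. Hence $c^\nu_{ja}=P_{ja}/q$.

The function $\varphi$ is harmonic off $\{j,a\}$, with $\varphi(j)=1$ and $\varphi(a)=0$. Stationarity and the Dirichlet principle (F3) give
$$\mu_jq=\sum_i\mu_i\varphi(i)\big(\varphi(i)-(P\varphi)(i)\big)=\sum_{\{i,k\}}w_{ik}\big(\varphi(i)-\varphi(k)\big)^2\ge\frac1{R_{ja}} .$$
Thus $c^\nu_{ja}\le F_{ja}R_{ja}$. The sum over ordered pairs is at most $2\sum_{\{j,a\}}w_{ja}R_{ja}$. By Foster's theorem (F3) on $|S|+1$ vertices, this equals $2|S|$. ∎

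## D Proof of Theorem 2

The algorithm uses at most $n^3M$ samples. For a test $e$ and $i\notin B_e$, define
$$y_{e,i}=\pi(i,Q_{e,i})+\tau,\qquad\xi_{e,0}=\hat u_e-u_e,\qquad\xi_{e,i}=\langle f_e,\bar\pi(Q_{e,i})-\pi(Q_{e,i})\rangle .$$
Equations (2) and (4) give the exact identity
$$\hat f_e(i)-f_e(i)=\frac{\xi_{e,0}-\xi_{e,i}-\tau f_e(i)}{\hat y_{e,i}} . \tag{13}$$

**Coordinatewise bounds.** Apply Lemma 1 with $z=4\iota$ to the at most $2n^3$ variables $\xi$ and $\hat y-y$. With probability at least $1-\zeta/2$, every $|\xi|$ is $O(\sqrt{\iota/M})$, and
$$\frac{|\hat y_{e,i}-y_{e,i}|}{y_{e,i}}\le\sqrt{\frac{8\iota}{M\tau}}+\frac{4\iota}{M\tau}\le\frac1{2\sqrt n}. \tag{14}$$

On this event, (1) shows that $\pi(S)$ is feasible in Step 3, for every $S$. Moreover, every feasible point lies in the deterministic box
$$\mathcal P(S)=\{x\in[0,1]^n:\ \mathrm{supp}(x)\subseteq S,\ \ x_i\le3y_{e,i}\ \text{ for all }e\in\mathcal E(S),\ i\in S\setminus B_e\}.$$

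**Removing the random denominators.** For $x\in\mathcal P(S)$ and $e\in\mathcal E(S)$, let
$$Z_e(x)=\sum_{i\in S\setminus B_e}\frac{x_i}{y_{e,i}}(\xi_{e,0}-\xi_{e,i})-\xi_{e,0}.$$
By (14), $|x_i/\hat y_{e,i}-x_i/y_{e,i}|\le3/\sqrt n$ and $x_i/\hat y_{e,i}\le6$. Hence, on the same event, (13) gives
$$|\hat g_e(x)-g_e(x)-Z_e(x)|=O\big(\sqrt{n\iota/M}+n\tau\big). \tag{15}$$

**Uniform bound on $Z$.** The function $x\mapsto\|Z(x)\|_S$ is convex, so its maximum over $\mathcal P(S)$ is attained at one of at most $2^n$ vertices. Also, $\|Z(x)\|_S$ is the maximum of $\sum_es_eZ_e(x)$ over vectors $s\in\{-1,0,1\}^{\mathcal E(S)}$ with at most $3n$ nonzero entries. There are therefore at most $4^n(2n^2+1)^{3n}$ choices of $(S,x,s)$ to control, all deterministic.

Fix one, and collect the terms by assortment:
$$\sum_es_eZ_e(x)=\sum_{|Q|\le3}\langle w_Q,\bar\pi(Q)-\pi(Q)\rangle .$$
Each $Q$ equals $Q_{e,i}$ for at most six pairs $(e,i)$, and equals $B_e$ for at most two tests. The nonzero coefficients fall into two groups.

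- At most $3n$ sets are of the form $B_e$ with $s_e\neq0$. They have $\|w_Q\|_\infty=O(n)$ and $nM$ samples each.
- At most $3n^2$ other sets occur. They have $\|w_Q\|_\infty\le18$ and at least $M$ samples each.

Lemma 1 thus applies with $v=O(n^2/M)$ and $b=O(1/M)$. Take $z=Cn\iota$ and a union bound. With probability at least $1-\zeta/2$,
$$\max_S\max_{x\in\mathcal P(S)}\|Z(x)\|_S=O\big(\sqrt{n^3\iota/M}+n\iota/M\big).$$

**Conclusion.** On both events, summing (15) over at most $3n$ tests gives
$$\Gamma:=\max_S\max_{x\in\mathcal P(S)}\|\hat g(x)-g(x)\|_S=O\big(\sqrt{n^3\iota/M}+n^3\iota/M\big).$$
The choice of $M$ makes $\Gamma\le\varepsilon/2$. Lemma 4, the optimality of $\hat\pi(S)$, and $\|g(\pi(S))\|_S=0$ now yield, for every $S$,
$$\|\hat\pi(S)-\pi(S)\|_1\le\|\hat g(\hat\pi(S))\|_S+\Gamma\le\|\hat g(\pi(S))\|_S+\Gamma\le2\Gamma\le\varepsilon .$$
This completes the proof. ∎

## E Proof of Theorem 3

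### E.1 Construction and Reduction to Testing

The *core* consists of $2m$ sources $(i,s)$ and $2m$ sinks $[j,t]$, where $i,j\in[m]$ and $s,t\in\{\pm1\}$. The walk enters the core uniformly. Given $\sigma\in\{\pm1\}^{m\times m}$, source $(i,s)$ moves to $0$ with probability $1/2$, and to sink $[j,t]$ with probability
$$\frac{1+\gamma st\sigma_{ij}}{4m},\qquad\gamma=640\,\varepsilon\sqrt m .$$
We always take $m\le n/4$, so $\gamma\le1$. We complete the model in two ways.

**Family I.** Let $m=\lfloor n/4\rfloor$. The walk starts in the core. Sinks and all non-core products move to $0$. These models are $\alpha$-impatient for every $\alpha\le1/2$.

**Family II.** Let $m=\lfloor n/8\rfloor$. The non-core products, at least $n/2$ in number, are *gates*. The walk passes through all gates in order and then enters the core. A sink $[j,t]$ moves to its partner $[j,-t]$ with probability $1-\kappa$. Otherwise it is redrawn uniformly from the sinks and $0$. All roles are assigned to product labels by a uniformly random permutation.

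As $\kappa\to0$, the choice probabilities of Family II converge to those of the following rule. On entering a sink pair with an offered member, the customer buys the entered sink if it is offered, and its partner otherwise. On entering a pair with no offered member, the state is redrawn.

For fixed $N$, the laws of the transcript converge as well. The learner therefore has error at most $2\varepsilon$ with probability at least $2/3$ on these limits, and we work with the limits from now on. The same continuity argument gives the second claim of Remark 2: in Family I, and in Family II with $\kappa>0$, we can delete self-loops and add arbitrarily small transitions between products.

**Choice probabilities.** For an assortment $Q$ with no gate, let $r_i=\sum_ss\,\mathbb I\{(i,s)\notin Q\}$. The probability that the customer reaches the sinks, and enters them at $[j,t]$, is
$$A(Q)+\frac{\gamma t}{16m^2}\sum_ir_i\sigma_{ij}, \tag{16}$$
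where $A(Q)$ does not depend on $\sigma$. This probability is at least $1/(4m)$, and its sum over $t$ does not depend on $\sigma$.

**Separation.** Let $S$ contain all sinks and one source from each pair. Then $r\in\{\pm1\}^m$ is arbitrary, and in both families
$$\|\pi_\sigma(S)-\pi_{\sigma'}(S)\|_1=\frac\gamma{8m^2}\sum_j\Big|\sum_ir_i(\sigma_{ij}-\sigma'_{ij})\Big| .$$
Suppose the two matrices differ in $k_j$ entries of column $j$. By (F4), the $j$th absolute value has average at least $\sqrt{k_j}\ge k_j/\sqrt m$ over $r$. Writing $\mathrm{Ham}$ for Hamming distance, we get
$$\max_S\|\pi_\sigma(S)-\pi_{\sigma'}(S)\|_1\ge\frac{\gamma\,\mathrm{Ham}(\sigma,\sigma')}{8m^{5/2}} .$$

**Testing.** Draw $\sigma$ uniformly. Given the labels, let $\hat\sigma$ index the family member closest to the learner's output. When the learner succeeds, this member is within $4\varepsilon$ of the truth, so $\mathrm{Ham}(\sigma,\hat\sigma)\le m^2/20$. Thus
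$$\mathbb E\,\mathrm{Ham}(\sigma,\hat\sigma)\le m^2/20+m^2/3\le2m^2/5 .$$

Let $P_\sigma$ be the law of the transcript given the labels, and let $\sigma^{ij}$ be $\sigma$ with entry $(i,j)$ flipped. By (F5), the average of $\mathrm{TV}(P_\sigma,P_{\sigma^{ij}})$ is at least $1/5$. Pinsker's and Jensen's inequalities give
$$\frac1{m^2}\sum_{i,j}\mathbb E\,\mathrm{KL}(P_\sigma\,\|\,P_{\sigma^{ij}})\ge\frac2{25}. \tag{17}$$

By the chain rule, each divergence is an expected sum of one-round divergences, also for adaptive designs. We bound these by $\chi^2$ divergences. By (16), flipping $\sigma_{ij}$ has no effect unless $Q$ contains exactly one of the two sources $(i,\pm1)$. In that case it changes at most two outcome probabilities, each by $\gamma/(8m^2)$.

### E.2 Proof of Part (a) and Remark 1

In Family I, a flip also has no effect unless $Q$ contains one of the sinks $[j,\pm1]$. So at most $K^2$ flips affect a given $Q$.

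The changed outcomes are either the two sinks, or the offered sink and no purchase. Each has probability at least $1/(4m)$; for no purchase, this is because the walk may start at the unoffered sink. The one-round divergence is therefore at most
$$2\Big(\frac\gamma{8m^2}\Big)^2\cdot4m=\frac{\gamma^2}{8m^3}.$$
The left side of (17) is at most $NK^2\gamma^2/(8m^5)$. This gives $N\ge cn^4/(K^2\varepsilon^2)$.

If the learner records only whether one named product was bought, at most $K$ flips affect each observation. Discarding information does not increase the one-round divergence. Hence $N\ge cn^4/(K\varepsilon^2)$, as stated in Remark 1. ∎

### E.3 Proof of Parts (b) and (c)

In Family II, the total mass entering a sink pair does not depend on $\sigma$. A flip of $\sigma_{ij}$ therefore affects $Q$ only if $Q$ contains no gate, contains both sinks $[j,\pm1]$, and contains a source $(i,\pm1)$.

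Suppose this holds. Let $q=|Q|$, and let $k\le q$ be the number of sink pairs that meet $Q$. Repeated redrawing ends at $[j,t]$ with probability $1/(2k+1)$. Counting only customers who enter the core at a sink,
$$\pi([j,t],Q)\ge\frac1{4m}+\frac{2(m-k)}{4m}\cdot\frac1{2k+1}\ge\frac1{2(2k+1)}\ge\frac1{6q}.$$
The one-round divergence is thus at most $\gamma^2q/m^4$.

**Part (c).** If $K\le2$, no flip affects any offered assortment, which contradicts (17). Otherwise at most $K^2$ flips affect each assortment, so the left side of (17) is at most $NK^3\gamma^2/m^6$. Hence $N\ge cn^5/(K^3\varepsilon^2)$.

**Part (b).** A fixed design is independent of the labels. A given assortment of size $q$ avoids all gates with probability at most $2^{-q}$. Conditional on this, it is a uniform $q$-subset of the core. It then contains both sinks $[j,\pm1]$ and a source $(i,\pm1)$ with probability at most $2(q/(4m))^3$. The left side of (17) is therefore at most
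$$\frac{N\gamma^2}{m^7}\max_{q\ge1}q^42^{-q}=O\Big(\frac{N\varepsilon^2}{m^6}\Big).$$
Hence $N\ge cn^6/\varepsilon^2$. ∎

## F Supporting Lemmas

We use the following published results.

**(F1) Bernstein's inequality** (Boucheron et al., 2013). Let $Y_t$ be independent and centered, with $|Y_t|\le B$ and $\sum_t\mathbb EY_t^2\le v$. Then $|\sum_tY_t|\le\sqrt{2vz}+Bz/3$ with probability at least $1-2e^{-z}$.

**(F2) Markov's polynomial inequality** (Borwein and Erdélyi, 1995). A real polynomial $f$ of degree at most $L$ satisfies $\max|f'|\le(2L^2/\ell)\max|f|$ on any interval of length $\ell$.

**(F3) Electrical networks** (Lyons and Peres, 2016). Consider a connected network on $r$ vertices with conductances $w$ and effective resistances $R$. The Dirichlet principle states that $\sum_{\{i,k\}}w_{ik}(\varphi(i)-\varphi(k))^2\ge1/R_{ja}$ whenever $\varphi(j)=1$ and $\varphi(a)=0$. Foster's theorem states that $\sum_{\{i,k\}}w_{ik}R_{ik}=r-1$.

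**(F4) Khintchine's inequality** (Szarek, 1976). For a uniform sign vector $r$ and any real vector $x$, $\mathbb E|\langle r,x\rangle|\ge\|x\|_2/\sqrt2$.

**(F5) Assouad's lemma** (Tsybakov, 2009). Let $\sigma$ be uniform on $\{\pm1\}^d$, and let $\sigma^k$ be $\sigma$ with coordinate $k$ flipped. Any estimator $\hat\sigma$ based on an observation from $P_\sigma$ satisfies
$$\mathbb E\,\mathrm{Ham}(\sigma,\hat\sigma)\ge\frac12\sum_{k=1}^d\big(1-\mathbb E\,\mathrm{TV}(P_\sigma,P_{\sigma^k})\big).$$
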